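# The Sharp Trade-off Between Regret and Burn-in for Bandits with Strongly Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In a survival trial, the response to a treatment is also the time one must wait to observe it. Tang, Wang and Zheng (2024) modelled this as a bandit problem in which the delay equals the reward. Assuming only finite means, they bounded the regret of an arm with gap $\Delta$ by a leading term of order $m(T)^2\log T/\Delta$ plus a burn-in of $m^{-1}(d)$ rounds. Here $m$ is a slowly growing censoring function, and $d$ is the censoring level at which the best arm becomes recognizable.

We determine the trade-off between these two terms under the same assumption. A first algorithm keeps the burn-in and lowers the leading term to $(1+o(1))\,m(T)\log T$. A second algorithm tests many censoring levels at once. It has the same leading term and reduces the burn-in, up to lower-order factors, to $\sum_{t:\,m(t)<d}t^{-m(t)/d}$. This sum is optimal up to a factor arbitrarily close to one in $d$. With three or more arms, the larger burn-in $m^{-1}(d)$ is optimal in the same sense among bounds that charge each arm separately.

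## 1 INTRODUCTION

Response-adaptive trials try to assign more patients to the better treatments while the trial is running. In oncology the response is often progression-free survival, so the best outcomes are the last to be reported. A treatment whose advantage comes from a few long remissions may look inferior for a long time.

Tang et al. (2024) introduced a stochastic multi-armed bandit (MAB) model of this situation. Their Censored-UCB algorithm truncates rewards at a level $m(t)$ that grows with the round $t$. For nonnegative rewards with finite means, any $c>1$ and large enough $T$, their main theorem gives, up to constants,

$$
\mathbb E[R_T]\lesssim\sum_{i\ne i^*}\left[\frac{c^2m(T)^2\log T}{\Delta_i}+\Big(m(T)+m^{-1}(d_i(c))\Big)\Delta_i\log\log T\right]+1. \tag{1}
$$

The *separation level* $d_i(c)$ is the truncation level beyond which a fraction $1/c$ of the gap $\Delta_i$ is visible. The factor $\log\log T$ disappears when the horizon is known.

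Since $m$ may grow arbitrarily slowly, the leading term of (1) says little on its own. Slowing $m$ inflates the *burn-in* $m^{-1}(d_i(c))$, which is doubly exponential for $m(t)=\log\log t$. Tang et al. point out this trade-off, but their lower bound is only linear in the separation level. We ask how small the burn-in can be for a given leading term.

### 1.1 Our Contributions

Write

$$
\Phi_T(d)=\sum_{t\le T:\ m(t)<d}t^{-m(t)/d},\qquad \Phi(d)=\Phi_\infty(d).
$$

Thus $\Phi(d)$ counts the $m^{-1}(d)$ burn-in rounds with a discount on each.

We first prove a bound that implies (1) on every instance and has leading term $(1+o(1))m(T)\log T$ per arm (Theorem 1). The same algorithm removes the factor $m(T)$ from the leading term of the problem-independent bound of Tang et al. (Theorem 3).

We then give a multi-level algorithm with the same leading term and burn-in $\Phi(d)^{1+o(1)}$, where $d=\max_i d_i(c)$ (Theorem 2). Its regret is sublinear even if $m$ is constant.

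Finally, we prove two lower bounds, each valid for every small $\delta>0$. Any policy with this leading term needs a burn-in of order $\Phi((1-\delta)d)$ (Theorem 4). If there are at least three arms and the bound is a sum of armwise terms, it needs a burn-in of order $m^{-1}((1-\delta)d)$ (Theorem 5).

The table compares burn-ins when each result is tuned to the same order of leading term. Factors that depend on the gaps are omitted.

| Leading term | Bound (1) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| $\log T\,(\log\log T)^2$ | $\exp(e^{d})$ | $\exp(e^{\sqrt d})$ | $\exp(O(e^{\sqrt d}/\sqrt d))$ |
| $\log^2T$ | $e^{d^2}$ | $e^{d}$ | $e^{(1/4+o(1))d}$ |
| $\log T$, constant $m<d$ | $T$ | $T$ | $O(T^{1-m/d})$ |

### 1.2 Related Literature

Early work on delayed stochastic bandits, such as Joulani et al. (2013), takes delays to be independent of rewards. Lancewicki et al. (2021) and Han (2026) allow general dependence with rewards in $[0,1]$. Schlisselberg et al. (2025) improve the additive delay term of Tang et al. when the delay is the payoff and has a known upper bound. Cui and Papanicolaou (2026) study survival bandits whose objective is the survival probability at a fixed time. These results rely on bounded payoffs and do not cover the setting of (1).

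Without delays, the logarithmic lower bound of Burnetas and Katehakis (1996) is attained for many known classes of distributions (Honda and Takemura, 2010; Agrawal et al., 2021; Panda and Agrawal, 2026). When the class is unrestricted, Ashutosh et al. (2021) show that logarithmic regret is impossible. They also obtain a gap-free leading term $32\,m(T)\log T$ per arm, under a moment of order greater than one and after an instance-dependent time. This is the closest antecedent of our Theorem 1.

Adaptation to an unknown range or unknown moments is studied by Hadiji and Stoltz (2023), Genalti and Metelli (2026), and Do and Nguyen (2026). Like Ashutosh et al. and Hadiji and Stoltz, we prove lower bounds by hiding a rare, large reward.

Several of our tools are borrowed. The censored estimator and the separation level are due to Tang et al. Algorithm 1 is a censored form of UCB-V (Audibert et al., 2009). Our confidence interval combines the dual formula of Honda and Takemura (2010) with the portfolio mixture of Cover (1991), as in Agrawal et al. (2021) and Orabona and Jun (2024). Algorithm 2 builds on successive elimination (Even-Dar et al., 2006), and its comparison across levels is in the spirit of Lepski (1991). The new elements are its allocation of confidence across censoring levels and the matching lower bounds.

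## 2 PROBLEM SETTING

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\delta_x$ for the point mass at $x$. The letter $C$ denotes a universal constant that may change from line to line. A *censoring function* is a nondecreasing map $m$ from the positive integers to themselves, and

$$m^{-1}(x)=\#\{t\ge1:m(t)<x\}.$$

Choices such as $m(t)=\log\log t$ are rounded up, and set to $1$ for small $t$.

There are $K\ge2$ arms. Successive pulls of arm $j$ give independent copies $X_{j,1},X_{j,2},\dots$ of a variable $X_j\ge0$ with finite mean $\mu_j$, independently across arms. Let $\mu^*=\max_j\mu_j$, $\Delta_j=\mu^*-\mu_j$ and $\Delta_{\max}=\max_j\Delta_j$. Put

$$\mu_j(y)=\mathbb E[X_j\wedge y],\qquad \sigma_j^2(y)=\operatorname{Var}(X_j\wedge y).$$

Truncation is 1-Lipschitz, so $\sigma_j^2(y)$ is nondecreasing. It is at most $\min\{y^2/4,\ y\mu_j,\ \operatorname{Var}X_j\}$. Dominated convergence gives $\sigma_j^2(y)/y\to0$ and $\mu_j(y)\to\mu_j$.

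For a suboptimal arm $i$ and $c>1$, let $d_i(c)$ be the least positive integer $d$ for which some optimal arm $i^*$ satisfies

$$\mu_{i^*}(y)-\mu_i(y)\ge\Delta_i/c\quad\text{for all integers }y\ge d.$$

This number is finite. Restricting to integer levels does not increase $m^{-1}(d_i(c))$ relative to the definition of Tang et al.

**The reward-dependent delay model.** In round $s$ the learner pulls an arm $a_s$. Its reward $r_s$ is revealed at the end of round $s+\lceil r_s\rceil$. Hence, for an integer $y$, the censored value $r_s\wedge y$ is known at the start of every round $t>s+y$.

**Performance criterion.** Let $N_j(T)$ be the number of pulls of arm $j$ in the first $T$ rounds. The expected pseudo-regret is $\mathbb E[R_T]=\sum_j\Delta_j\mathbb E[N_j(T)]$.

## 3 OUR ALGORITHMS: ONE CENSORING LEVEL AND MANY

### 3.1 Algorithms

Let $\hat\mu_{j,n}(y)$ and $\hat V_{j,n}(y)$ be the empirical mean and variance, both normalized by $n$, of $X_{j,1}\wedge y,\dots,X_{j,n}\wedge y$. For $L\ge0$, define $\mathrm{UCB}_{j,n}(y,L)$ and $\mathrm{LCB}_{j,n}(y,L)$ as

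$$
\hat\mu_{j,n}(y)\pm\left(\sqrt{\frac{2\hat V_{j,n}(y)L'}{n}}+\frac{yL'}{n}\right),\qquad L'=L+\log(n+1).
$$

For $n=0$ they are $\pm\infty$.

**Proposition 1.** *For fixed $j$, $y$ and $L$, each of the events*

$$\{\exists n:\mathrm{UCB}_{j,n}(y,L)<\mu_j(y)\},\qquad\{\exists n:\mathrm{LCB}_{j,n}(y,L)>\mu_j(y)\}$$

*has probability at most $e^{-L}$.*

The coefficient $1$ in front of $yL'/n$ will become the leading constant of the regret. Let $f(t)=\log t+2\log\log(et)$, so that $\sum_te^{-f(t)}\le2$. Neither algorithm needs the horizon.

> **Algorithm 1: Single-level UCB**
>
> **Input:** censoring function $m$. In each round $t$:
> 1. Let $n_j$ be the number of pulls of arm $j$ in rounds $s<t-m(t)$.
> 2. Pull an arm maximizing $\mathrm{UCB}_{j,n_j}(m(t),f(t))$.

Algorithm 1 cannot see an advantage that lies above $m(t)$. Our second algorithm considers, for each arm $j$ and level $x$, the hypothesis that *$j$ is best at every level from $x$ upward*. Testing at level $x$ with error probability $e^{-L}$ costs regret of about $xL$. We therefore give level $x$ the confidence $L\approx m(t)\log t/x$. All levels then cost about $m(t)\log t$, and this cost is paid once because they share their samples.

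> **Algorithm 2: Multi-level elimination**
>
> **Input:** censoring function $m$. Set $M(t)=m(t)\lceil\sqrt{\log(et)}\rceil$ and $L_t(x)=m(t)f(t)/x+\log(KM(t))$. In each round $t$:
> 1. Let $n_j$ be the number of pulls of arm $j$ in rounds $s<t-M(t)$.
> 2. For an integer $x\in[m(t),M(t)]$, call $(j,x)$ *refuted* if some arm $k$ and some integer $y\in[x,M(t)]$ satisfy
> $$\mathrm{UCB}_{j,n_j}(y,L_t(x))<\mathrm{LCB}_{k,n_k}(y,L_t(x)).$$
> 3. Call $j$ *active* if at least one pair $(j,x)$ is not refuted.
> 4. Pull an active arm with the smallest $N_j(t-1)$.

The active set is recomputed in every round. It is nonempty, since it contains any arm maximizing $\mathrm{UCB}_{j,n_j}(M(t),L_t(M(t)))$.

### 3.2 Regret Analysis

**Theorem 1.** *For every instance, $c>1$, $\varepsilon\in(0,1]$, $T\ge1$ and suboptimal arm $i$, Algorithm 1 satisfies*

$$
\begin{aligned}
\Delta_i\mathbb E[N_i(T)]\le{}&\left((1+\varepsilon)c\,m(T)+\frac{Cc^2\sigma_i^2(m(T))}{\varepsilon\Delta_i}\right)(\log T+\xi_i)\\
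&+(m(T)+4)\Delta_i+m^{-1}(d_i(c))\Delta_i,
\end{aligned}\tag{2}
$$

*where $\xi_i=\frac C\varepsilon\log\frac{Km(T)(1+c/\Delta_i)\log(eT)}{\varepsilon}$. If $m(t)\to\infty$ and $\log m(t)=o(\log t)$, then*

$$
\limsup_{T\to\infty}\frac{\Delta_i\mathbb E[N_i(T)]}{m(T)\log T}\le1. \tag{3}
$$

**Remark 1.** Take $\varepsilon=1$ and $T\ge K$. Then

$$
\Delta_i\mathbb E[N_i(T)]\le C\left(c\,m(T)+\frac{c^2\sigma_i^2(m(T))}{\Delta_i}\right)\log T+5m(T)\Delta_i+m^{-1}(d_i(c))\Delta_i. \tag{4}
$$

Indeed, if $m(T)>T$ or $c/\Delta_i>T$, this follows from $N_i(T)\le T$. Otherwise $\xi_i\le C\log T$.

The bound (4) implies (1). If $m(T)<d_i(c)$, the last term alone is at least $T\Delta_i$. Otherwise $\Delta_i\le c\,m(T)$, so both terms in the parenthesis are at most $c^2m(T)^2/\Delta_i$.

**Theorem 2.** *Suppose the optimal arm $i^*$ is unique. Let $c>1$ and $d=\max_{i\ne i^*}d_i(c)$. For every $T\ge1$, Algorithm 2 satisfies*

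$$
\begin{aligned}
\mathbb E[R_T]\le{}&\sum_{i\ne i^*}\frac{Cc^2\mu^*}{\Delta_i}\Big[(m(T)\vee d_i(c))\log(eT)+M(T)\log\big(KM(T)(1+c/\Delta_i)\big)\Big]\\
&+3M(T)\sum_{i\ne i^*}\Delta_i+\Delta_{\max}\big(\Phi_T(d)+M^{-1}(d)+2\big).
\end{aligned}\tag{5}
$$

*If $m(t)\to\infty$ and $\log m(t)=o(\sqrt{\log t})$, then Algorithm 2 also satisfies (3) for every $i\ne i^*$.*

*Proof of Theorem 2 (sketch).* The hypothesis attached to $(i^*,d\vee m(t))$ is true. While $m(t)<d\le M(t)$, it is refuted with probability at most $t^{-m(t)/d}$, and summing gives $\Phi_T(d)$. When $i^*$ is active, a suboptimal arm is pulled only if it has no more pulls than $i^*$ and their intervals overlap. This bounds its number of pulls. Eventually $i^*$ has so many samples that its interval is negligible, which gives the constant $1$. Full proofs of both theorems are in Appendix B. □

**Remark 2.** Under the growth conditions of Theorem 2, let $d\to\infty$ with $K$, $c$, $\mu^*$ and the gaps fixed. The terms of (5) that involve separation levels total at most $\Phi(d)^{1+o(1)}$, uniformly in $T$. This follows from three observations.

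- We have $\Phi(d)\ge m^{-1}(d/2)^{1/2}$, which grows faster than any power of $d$.
- If $m(T)<d$, then $\Phi(d)\ge\sum_{t\le T}1/t$, so $d\log(eT)\le2d\,\Phi(d)$.
- For $t\le\tau=M^{-1}(d)$ we have $m(t)/d<1/\sqrt{\log(et)}$, so $\Phi(d)\ge\tau e^{-\sqrt{\log\tau}}$.

To obtain the table, group the terms of $\Phi(d)$ by $\lfloor\log t\rfloor$. For $m(t)=\log t$, this gives $\log\Phi(d)=\max_u(u-u^2/d)+O(\log d)=d/4+O(\log d)$. For $m(t)=(\log\log t)^2$, write $\log t=e^{\sqrt d-w}$ and use $(1-m(t)/d)\log t\le2we^{\sqrt d-w}/\sqrt d$.

## 4 TIGHTER REGRET BOUNDS FOR SPECIAL CASES

### 4.1 Rewards with a Uniform Tail Bound

When the suboptimal arms have finite variance, the leading term of (4) has order $\operatorname{Var}(X_i)\log T/\Delta_i+m(T)\log T$. The censoring function no longer multiplies $1/\Delta_i$. This improves the problem-independent bound $O(m(T)\sqrt{KT\log T})$ of Tang et al. (2024, Theorem 2) under their tail hypothesis.

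**Theorem 3** (Problem-independent). *Let $m(t)\le\lceil\sqrt t\rceil$. Suppose that $\mu_j\le G_2$ and $m^{-1}(x)\,\mathbb E[(X_j-x)_+]\le G_1$ for all arms $j$ and all $x>0$. For $T\ge K$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le C\sqrt{(G_1+G_2)KT\log T}+CKm(T)(\log T+G_2)+2KG_1.$$

### 4.2 Rewards with a Conjectured Upper Bound

Suppose the designer believes that survival never exceeds an integer $m$, and takes $m(t)\equiv m$. If some separation level exceeds $m$, then (1) is vacuous. Theorem 2 directly gives a guarantee in both cases.

**Corollary 1.** *With constant $m$, on every instance with a unique optimal arm, Algorithm 2 has regret $O(\log T)$ if $d\le m$ and $O(T^{1-m/d})$ if $d>m$.*

## 5 LOWER BOUNDS

Both lower bounds hold even for policies that see rewards immediately, and therefore also in the delayed model. Note that rewards in $[0,d]$, with $d$ an integer, imply $d_i(c)\le d$ for every $c$.

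**Theorem 4.** *Let $b(t)$ be the expected regret of a policy after $t$ rounds on the instance $(\delta_0,\delta_1)$. For every $\Delta\in(0,1]$ and integer $d\ge3$, there is a two-armed instance with gap $\Delta$ and rewards in $[0,d]$ on which, for all $T$,*

$$
\mathbb E[R_T]\ge\Delta\left(\sum_{t=1}^T\exp\Big(-\frac{(1+\Delta)b(t)}{d-2}\Big)-d\right).
$$

*Suppose also that $\limsup_t b(t)/(m(t)\log t)\le1$. Fix $\delta\in(0,1/2)$ and take $\Delta=\delta/2$. Then, for all large $d$ and all $T$,*

$$\mathbb E[R_T]\ge\Delta\big(\Phi_T((1-\delta)d)-2d\big).$$

Let $m$ be unbounded with $m(t)=t^{o(1)}$, and take $T=m^{-1}((1-2\delta)d)$. Then $d=T^{o(1)}$, while $\Phi_T((1-\delta)d)$ is at least $T^\delta$ and at least $\Phi((1-2\delta)d)$. So if a policy satisfies (3) and has regret at most $T^{o(1)}+\Psi(d)$ uniformly on these instances, then

$$\Psi(d)\ge(\Delta-o(1))\,\Phi((1-2\delta)d).$$

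This matches Theorem 2.

Theorem 2 pairs the largest gap with the largest separation level. One might hope to replace $m^{-1}(d_i(c))$ by $\Phi(d_i(c))$ in the armwise bound (2). With three arms this is impossible in general.

Fix $c>1$ and let $\kappa=c/(c-1)$. Call an instance *easy* if its means are at most $\kappa+2$ and it has exactly one suboptimal arm $i$, with $\Delta_i\ge1/2$ and $d_i(c)\le\lceil\kappa\rceil$. For $K\ge3$ such instances have several optimal arms, which Theorem 1 permits.

**Theorem 5.** *Let $K\ge3$ and $0<B<T/2$. Suppose a policy has regret at most $B$ at time $T$ on every easy instance, and at most $b$ on those whose suboptimal arm is deterministic. For every integer $d\ge2\kappa+2$, there is an instance with a unique optimal arm, gaps in $[1,\kappa]$ and rewards in $[0,d]$ on which*

$$
\mathbb E[R_T]\ge T\left(1-\frac{(2-1/c)\,b/(d-\kappa-1)+\log2}{\log(T/(2B))}\right).
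$$

**Corollary 2.** *Let $K\ge3$, and let $m$ be unbounded with $m(t)=t^{o(1)}$. Suppose a policy satisfies (2), or its sum over $i$, for all instances, $c$, $\varepsilon$ and $T$, with $m^{-1}$ replaced by a finite nondecreasing function $\Psi$. Then $\Psi(d)=\Omega\big(m^{-1}((1-\delta)d)\big)$ for every fixed $\delta\in(0,1)$.*

## 6 CONCLUSION

For bandits whose delay equals the reward, a finite mean suffices for regret $(1+o(1))m(T)\log T$ per suboptimal arm. The burn-in that accompanies this rate is governed by $\Phi(d)$. It rises to $m^{-1}(d)$ if there are at least three arms and each must be charged separately. Since the lower bounds also hold without delay, these costs come from the unknown range of the rewards.

Our sharpness statements concern slowly growing $m$ and allow a factor $1-\delta$ in $d$. We have not optimized the additive waiting terms, for which Schlisselberg et al. (2025) have a better dependence on $K$ in the bounded case. We have not evaluated the algorithms empirically.

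---

# Supplementary Material

## A PRELIMINARIES: AN AUXILIARY LEMMA

**Lemma A.1.** *There is a random variable $Z\ge0$ with $\mathbb P(Z>z)\le e^{-z}$ such that the following holds simultaneously for all arms $j$, integers $n\ge0$ and $y\ge1$, and reals $L\ge0$, $\gamma>0$ and $\varepsilon\in(0,1]$. If $\mathrm{UCB}_{j,n}(y,L)$ or $\mathrm{LCB}_{j,n}(y,L)$ is at distance at least $\gamma$ from $\mu_j(y)$, then*

$$
n\le1+\left(\frac{(1+\varepsilon)y}{\gamma}+\frac{C\sigma_j^2(y)}{\varepsilon\gamma^2}\right)\left(L+\frac C\varepsilon\Big(Z+\log\frac{Ky(1+1/\gamma)}{\varepsilon}\Big)\right).
$$

*Proof.* The case $n=0$ is trivial. For $n\ge1$, abbreviate $Y_s=X_{j,s}\wedge y$, $\mu=\mu_j(y)$ and $\sigma=\sigma_j(y)$. For $g>0$, consider

$$
|\hat\mu-\mu|\le\sqrt{\frac{2\sigma^2g}n}+\frac{yg}{3n},\qquad \hat V\le2\sigma^2+\frac{y^2g}n. \tag{6}
$$

By Bernstein's inequality, the first bound fails with probability at most $2e^{-g}$. For the second, $\hat V\le\frac1n\sum_s(Y_s-\mu)^2$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp((Y_s-\mu)^2/y^2)\le\exp(2\sigma^2/y^2)$. By Markov's inequality, the second bound fails with probability at most $e^{-g}$.

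Let $Z$ be the least $z\ge0$ such that (6) holds for all $j,y,n$ with $g=z+\log(3K(y+1)^2(n+1)^2)$. A union bound gives $\mathbb P(Z>z)\le e^{-z}$.

From now on take $z=Z$, and put $\ell=L+3g/\varepsilon$. Note that $L'=L+\log(n+1)\le L+g$. By (6), the distance from either endpoint to $\mu$ is at most

$$
\frac{\sigma(\sqrt{2g}+2\sqrt{L'})}{\sqrt n}+\frac{y\,(g/3+\sqrt{2gL'}+L')}{n}\le\sqrt{\frac{6\sigma^2\ell}n}+\frac{(1+\varepsilon)y\ell}n.
$$

Here we used Cauchy–Schwarz and $\sqrt{2gL'}\le\varepsilon L'+g/(2\varepsilon)$.

Suppose this distance is at least $\gamma$. Multiply by $n$ and use

$$\sqrt{6\sigma^2\ell n}\le\frac{\varepsilon\gamma n}{1+\varepsilon}+\frac{6(1+\varepsilon)\sigma^2\ell}{4\varepsilon\gamma}.$$

This gives

$$n\le A\ell,\qquad A=\frac{(1+\varepsilon)^2y}\gamma+\frac{6\sigma^2}{\varepsilon\gamma^2}.$$

The right side depends on $n$ only through the term $(6A/\varepsilon)\log(n+1)$. Let $q=1+12A/\varepsilon^2$. Since $\log(n+1)\le\log q+(n+1)/q$, that term is at most $(6A/\varepsilon)\log q+\varepsilon(n+1)/2$. Rearranging with $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ yields

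$$n\le1+(1+\varepsilon)A\Big(L+\frac3\varepsilon\big(Z+\log(3K(y+1)^2q^2)\big)\Big).$$

As $\sigma^2\le y^2/4$ and $K\ge2$, the logarithm is at most $C\log(Ky(1+1/\gamma)/\varepsilon)$. Finally, replace $\varepsilon$ by $\varepsilon/7$ and use $(1+\varepsilon/7)^3\le1+\varepsilon$. □

## B OMITTED PROOFS IN SECTION 3

**Proof of Proposition 1.** Let $Y_s=X_{j,s}\wedge y$ and $\mu=\mu_j(y)$. We treat the upper endpoint. The lower one follows by replacing $Y_s$ with $y-Y_s$. We may assume $\mu<y$, since otherwise $Y_s$ is constant.

The variables $W_s=(y-Y_s)/(y-\mu)$ are nonnegative with mean one. Define

$$E_n(\alpha)=\prod_{s\le n}(1-\alpha+\alpha W_s),\qquad\bar E_n=\int_0^1E_n(\alpha)\,d\alpha.$$

Then $\bar E_n$ is a nonnegative martingale starting at one. The polynomial $E_n$ is a nonnegative combination of the functions $\binom nk\alpha^k(1-\alpha)^{n-k}$. Each of these is at most one on $[0,1]$ and has integral $1/(n+1)$. Hence $E_n(\alpha)\le(n+1)\bar E_n$. By Ville's maximal inequality, with probability at least $1-e^{-L}$,

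$$\frac1n\log E_n(\alpha)\le h_n:=\frac{L+\log(n+1)}n\quad\text{for all }n\ge1,\ \alpha\in[0,1].$$

On this event, fix $n$ with $G=\mu-\hat\mu>0$. For $\lambda\in(0,1/y)$, take $\alpha=\lambda(y-\mu)/(1-\lambda G)$. This lies in $[0,1]$ because $\lambda(y-\hat\mu)<1$, and

$$1-\alpha+\alpha W_s=\frac{1+\lambda(\hat\mu-Y_s)}{1-\lambda G}.$$

We have $-\log(1-\lambda G)\ge\lambda G$, and $\log(1+u)\ge u-\frac{u^2}{2(1-\lambda y)}$ for $u\ge-\lambda y$. Therefore

$$\lambda G-\frac{\lambda^2\hat V}{2(1-\lambda y)}\le h_n.$$

Writing $1/\lambda=y+w$ gives $G\le yh_n+wh_n+\hat V/(2w)$ for all $w>0$. Taking the infimum over $w$ gives $G\le yh_n+\sqrt{2\hat Vh_n}$, as required. □

**Proof of Theorem 1.** Let $\gamma=\Delta_i/c$, and let $i^*$ be an optimal arm attaining $d_i(c)$. Call round $t$ *good* if $m(t)\ge d_i(c)$ and the index of $i^*$ is at least $\mu_{i^*}(m(t))$. Proposition 1 is uniform in the sample size. So the expected number of other rounds is at most

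$$m^{-1}(d_i(c))+\sum_te^{-f(t)}\le m^{-1}(d_i(c))+2.$$

Let $t\le T$ be the last good round in which $i$ is pulled, if there is one. Then

$$\mathrm{UCB}_{i,n_i}(m(t),f(t))\ge\mu_{i^*}(m(t))\ge\mu_i(m(t))+\gamma.$$

Lemma A.1 bounds $n_i$. Its right side is nondecreasing in $y$ and $L$, so we may evaluate it at $y=m(T)$ and $L=f(T)$. Moreover, $N_i(t)\le n_i+m(T)+1$, and no later pull of $i$ up to time $T$ occurs in a good round. Take expectations, use $\mathbb E Z\le1$, and multiply by $\Delta_i=c\gamma$. This proves (2).

Under the growth conditions, $\sigma_i^2(m(T))=o(m(T))$, $\xi_i=o(\log T)$ and $m^{-1}(d_i(c))<\infty$. The limit superior in (3) is thus at most $(1+\varepsilon)c$. The algorithm depends on neither $c$ nor $\varepsilon$, so we may let $c\downarrow1$ and $\varepsilon\downarrow0$. □

**Proof of Theorem 2.** Now call round $t$ *good* if $M(t)\ge d$ and $i^*$ is active. Let $F_T$ count the rounds up to $T$ that are not good.

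*Step 1: rounds that are not good.* Suppose $M(t)\ge d$, and put $x=d\vee m(t)$. For every integer $y\in[x,M(t)]$ and every arm $k$, we have $\mu_{i^*}(y)\ge\mu_k(y)$. Hence $(i^*,x)$ is refuted only if an upper bound for $i^*$, or a lower bound for another arm, fails at one of these levels. There are at most $KM(t)$ such bounds. By Proposition 1,

$$\mathbb P(i^*\text{ is inactive in round }t)\le KM(t)e^{-L_t(x)}=e^{-m(t)f(t)/x}.$$

This equals $e^{-f(t)}$ if $m(t)\ge d$, and is at most $t^{-m(t)/d}$ otherwise. Therefore

$$\mathbb E F_T\le M^{-1}(d)+\Phi_T(d)+2. \tag{7}$$

*Step 2: good rounds.* Fix $i\ne i^*$ and $\gamma=\Delta_i/c$. Suppose $i$ is pulled in a good round $t$. Some pair $(i,x)$ is not refuted. Put $y=x\vee d_i(c)\le M(t)$ and $L=L_t(x)$. Then $\mathrm{UCB}_{i,n_i}(y,L)\ge\mathrm{LCB}_{i^*,n_{i^*}}(y,L)$, so

$$
\big(\mathrm{UCB}_{i,n_i}(y,L)-\mu_i(y)\big)+\big(\mu_{i^*}(y)-\mathrm{LCB}_{i^*,n_{i^*}}(y,L)\big)\ge\gamma. \tag{8}
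$$

Since $x\ge m(t)$,

$$yL\le(m(t)\vee d_i(c))f(t)+M(t)\log(KM(t)). \tag{9}$$

One of the two terms in (8) is at least $\gamma/2$. Apply Lemma A.1 to that arm with $\varepsilon=1$. Using (9), $\sigma_j^2(y)\le y\mu^*$ and $\gamma\le\mu^*$, we get

$$
n_i\wedge n_{i^*}\le1+\frac{C\mu^*}{\gamma^2}\Big[(m(t)\vee d_i(c))f(t)+M(t)\big(Z+\log(KM(t)(1+1/\gamma))\big)\Big].
$$

Because $i^*$ is active and $i$ was chosen, $N_i(t-1)\le N_{i^*}(t-1)$. Also $n_j\ge N_j(t-1)-M(t)$ for every $j$. Thus

$$N_i(t)\le(n_i\wedge n_{i^*})+M(t)+1.$$

Apply this to the last good round $t\le T$ in which $i$ is pulled, for each $i$. All remaining suboptimal pulls together cost at most $\Delta_{\max}F_T$. Taking expectations and using (7) and $f(T)\le3\log(eT)$ proves (5).

*Step 3: the optimal arm's interval becomes negligible.* Assume the growth conditions. By (7), $F=F_\infty$ has finite mean. Fix $i\ne i^*$ and $\varepsilon\in(0,1/2]$. The constants $C_1,C_2,C_3$ below may depend on the instance, $m$, $c$ and $\varepsilon$, but not on time.

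Immediately after a pull in a good round, the pulled arm has at most one more pull than $i^*$. Considering the last such pull of each arm gives $t-1\le KN_{i^*}(t-1)+K+F$. Hence, in round $t$,

$$n_{i^*}\ge\frac{t-1-F}K-1-M(t).$$

Suppose $i$ is pulled in a good round $t$ and the second term of (8) is at least $\varepsilon\gamma$. Since $M(t)=t^{o(1)}$, Lemma A.1 and (9) give $n_{i^*}\le C_1(1+Z)\sqrt t$. The two bounds on $n_{i^*}$ imply $t\le F+C_2(1+Z)\sqrt t$, and hence

$$t\le\tau:=2F+C_2^2(1+Z)^2.$$

The variable $\tau$ has finite mean.

*Step 4: the leading constant.* Choose a deterministic $t_1$ such that $m(t_1)\ge d$ and $\sigma_i^2(y)\le\varepsilon^2\gamma y$ for all $y\ge m(t_1)$. Suppose $i$ is pulled in a good round $t$ with $\tau\vee t_1<t\le T$. By Step 3, the first term of (8) is at least $(1-\varepsilon)\gamma$. Lemma A.1 and (9) give

$$n_i\le1+\frac{1+C\varepsilon}\gamma\Big[m(T)f(T)+C_3M(T)\big(Z+\log(2M(T))\big)\Big].$$

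Apply this to the last such round. Every later pull of $i$ up to time $T$ is in a round that is not good. If there is no such round, then $N_i(T)\le t_1+\tau+F$. Combining the two cases,

$$
\begin{aligned}
\mathbb E[N_i(T)]\le{}&t_1+\mathbb E\tau+\mathbb EF+M(T)+2\\
&+\frac{1+C\varepsilon}\gamma\Big[m(T)f(T)+C_3M(T)\big(1+\log(2M(T))\big)\Big].
\end{aligned}
$$

The growth conditions give $M(T)\log(2M(T))=o(m(T)\log T)$. So the limit superior in (3) is at most $c(1+C\varepsilon)$. Let $\varepsilon\downarrow0$ and $c\downarrow1$. □

## C OMITTED PROOFS IN SECTION 4

**Proof of Theorem 3.** We first bound the burn-in, following Tang et al. (2024, Proposition B.2). Write $d_i=d_i(2)$. If $d_i=1$, then $m^{-1}(d_i)=0$. Otherwise, the optimal arm $i^*$ attaining $d_i$ has censored gap less than $\Delta_i/2$ at level $d_i-1$. This forces $\mathbb E[(X_{i^*}-d_i+1)_+]>\Delta_i/2$. The function $m^{-1}$ is constant on $(d_i-1,d_i]$. Letting $x\downarrow d_i-1$ in the tail hypothesis gives $m^{-1}(d_i)\Delta_i\le2G_1$.

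Next, $m(t)\le\lceil\sqrt t\rceil$ implies $m^{-1}(x)\ge(x-1)^2$ for $x\ge2$. Therefore

$$\mathbb E X_j^2=2\int_0^\infty\mathbb E[(X_j-x)_+]\,dx\le4G_2+2G_1.$$

For $u>0$, the arms with $\Delta_i\le u$ contribute at most $uT$. Applying (4) with $c=2$ to the others gives

$$\mathbb E[R_T]\le uT+\frac{CK(G_1+G_2)\log T}u+CKm(T)(\log T+G_2)+2KG_1.$$

Minimizing over $u$ completes the proof. □

## D OMITTED PROOFS IN SECTION 5

**Proof of Theorem 4.** Let $\mathbb E_0$ refer to $(\delta_0,\delta_1)$, so that $b(t)=\mathbb E_0N_1(t)$. Put $p=(1+\Delta)/d$. Let $\mathbb P_1$ refer to the instance in which arm 1 instead has law $(1-p)\delta_0+p\delta_d$. In this instance arm 2 has gap $\Delta$.

Run the policy on both instances with the same internal randomness. The runs agree as long as all rewards drawn from arm 1 are zero. Therefore

$$\mathbb P_1(a_t=2)\ge\mathbb E_0\big[\mathbb I\{a_t=2\}(1-p)^{N_1(t-1)}\big].$$

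On every path, $\sum_t\mathbb I\{a_t=1\}(1-p)^{N_1(t-1)}\le1/p\le d$. Summing over $t$ and using Jensen's inequality gives

$$\sum_{t\le T}\mathbb P_1(a_t=2)\ge\sum_{t\le T}\mathbb E_0\big[(1-p)^{N_1(t-1)}\big]-d\ge\sum_{t\le T}(1-p)^{b(t)}-d.$$

The first claim follows from $-\log(1-p)\le p/(1-p)\le(1+\Delta)/(d-2)$.

For the second claim, note that $(1+\delta/2)(1-\delta)<1$. So there is a $t_0$ such that, for all $t\ge t_0$ and all large $d$,

$$\frac{(1+\Delta)b(t)}{d-2}\le\frac{m(t)\log t}{(1-\delta)d}.$$

When $d\ge t_0$, dropping the first $t_0$ terms loses at most $d$. □

**Proof of Theorem 5.** Put $p=(\kappa+1)/d\le1/2$. In every instance below, arms $4,\dots,K$ have the same law as arm 1. For $\eta\in(0,1)$, let $Q_{\eta,u}=(1-\eta)\delta_\kappa+\eta\delta_{\kappa+u/\eta}$, which has mean $\kappa+u$. Consider four instances.

| Instance | Arm 1 | Arm 2 | Arm 3 |
|---|---|---|---|
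| $I$ | $\delta_\kappa$ | $\delta_1$ | $(1-p)\delta_0+p\delta_d$ |
| $I_\eta$ | $Q_{\eta,1}$ | $\delta_1$ | $(1-p)\delta_0+p\delta_d$ |
| $I'$ | $\delta_\kappa$ | $(1-p)\delta_1+p\delta_d$ | $(1-p)\delta_0+p\delta_d$ |
| $I'_\eta$ | $Q_{\eta,2-p}$ | $(1-p)\delta_1+p\delta_d$ | $(1-p)\delta_0+p\delta_d$ |

The hard instance is $I$. Its unique optimal arm is arm 3, with mean $\kappa+1$, and its gaps are $1$ and $\kappa$.

In $I_\eta$, only arm 2 is suboptimal. It is deterministic and has gap $\kappa$. For $y\ge\kappa$, we have $\mu_1(y)-\mu_2(y)\ge\kappa-1=\kappa/c$. Thus $I_\eta$ is easy, and $\mathbb E_{I_\eta}N_2(T)\le b/\kappa$.

In $I'_\eta$, only arm 3 is suboptimal, with gap $1-p\ge1/2$. For all $y\ge1$, we have $\mu_2(y)-\mu_3(y)=1-p$. Thus $I'_\eta$ is easy, and $\mathbb E_{I'_\eta}N_3(T)\le2B$.

The laws of the first $T$ rounds under $I_\eta$ and $I$ differ by at most $\eta T$ in total variation, and likewise for $I'_\eta$ and $I'$. Letting $\eta\downarrow0$ gives

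$$\mathbb E_IN_2(T)\le b/\kappa,\qquad\mathbb E_{I'}N_3(T)\le2B. \tag{10}$$

We now use the fundamental inequality of Garivier et al. (2019). For instances $\nu,\nu'$ and any $[0,1]$-valued function $W$ of the first $T$ rounds,

$$\sum_j\mathbb E_\nu[N_j(T)]\,\mathrm{KL}(\nu_j,\nu_j')\ge\mathrm{kl}(\mathbb E_\nu W,\mathbb E_{\nu'}W).$$

Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$.

The instances $I$ and $I'$ differ only in arm 2, where the divergence is $-\log(1-p)\le(\kappa+1)/(d-\kappa-1)$. Taking $W=N_3(T)/T$ and using (10),

$$\frac{\mathbb E_IN_3(T)}T\log\frac T{2B}\le\frac{(1+1/\kappa)\,b}{d-\kappa-1}+\log2.$$

The theorem follows from $1+1/\kappa=2-1/c$ and $\mathbb E_I[R_T]\ge T-\mathbb E_IN_3(T)$. □

**Proof of Corollary 2.** Choose $c>1$ and $\varepsilon\in(0,1]$ with $(2c-1)(1+\varepsilon)(1-\delta)\le1-\delta/2$. On easy instances the burn-in term is at most the constant $(\kappa+2)\Psi(\lceil\kappa\rceil)$. The variance term vanishes when the suboptimal arm is deterministic. Hence the hypotheses of Theorem 5 hold for large $T$ with

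$$B=T^{o(1)},\qquad b=(1+\varepsilon+o(1))\,c\,m(T)\log T.$$

Let $d\to\infty$ and take $T=m^{-1}((1-\delta)d)$. Then $T\to\infty$ and $m(T)<(1-\delta)d$. Theorem 5 gives an instance with regret at least $(\delta/2-o(1))T$. On that instance, the assumed upper bound is at most $T^{o(1)}+K\kappa\Psi(d)$. Therefore $\Psi(d)=\Omega(T)$. □
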